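# THE WORST-CASE MODULUS OF ROBUST ISOLATED CALMNESS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Sun and Zhang characterized the robust isolated calmness of the Karush-Kuhn-Tucker (KKT) solution mapping of a conic program at a local minimizer. We determine how large the calmness modulus can be for the semidefinite cone. Among linear semidefinite programs of order $n\ge24$ with integer data bounded by $h\ge8$, the largest finite modulus is $h^{2^{\Theta(n^2)}}$. The lower bound holds at a KKT point with entries in $\{0,-1\}$ that satisfies constraint non-degeneracy and the second order sufficient condition. In contrast, at a local minimizer with the Aubin property and rational derivative data, the modulus is at most singly exponential in the bit length of those data. The construction also gives strictly feasible linear matrix inequalities of order $n$, with bounded integer data, all of whose solutions have norm $2^{2^{\Omega(n^2)}}$. This improves the $2^{2^{\Omega(n)}}$ of Khachiyan's example to the optimal order.

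**1. Introduction.** Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, and let $\mathcal S^n_+$ be its positive semidefinite cone. All norms are Euclidean or Frobenius norms. We study the semidefinite programming (SDP) problem

$$\min\ f(x)-\langle a,x\rangle\quad\text{s.t.}\quad G(x)+b\in\mathcal S^n_+, \tag{1}$$

where $f:\mathbb R^d\to\mathbb R$ and $G:\mathbb R^d\to\mathcal S^n$ are of class $C^2$ and $(a,b)$ is the canonical perturbation. Write $S_{\rm KKT}(a,b)$ for the set of pairs $(x,Y)$ satisfying

$$a=\nabla f(x)+G'(x)^*Y,\qquad G(x)+b\succeq0,\qquad Y\preceq0,\qquad (G(x)+b)Y=0. \tag{2}$$

The problem is *linear* if $f(x)=\langle c,x\rangle$ and $G(x)=A_0+\sum_jx_jA_j$. It has *height at most $h$* if all entries of $c,A_0,\dots,A_d$ are integers in $[-h,h]$. Throughout, $h$ is an integer.

Ding, Sun and Zhang [3] considered a local minimizer satisfying the Robinson constraint qualification (RCQ). They proved that $S_{\rm KKT}$ is robustly isolated calm there exactly when the strict Robinson constraint qualification (SRCQ) and the second order sufficient condition (SOSC) hold. Perturbed KKT points then exist, and the nearby ones lie within a constant times $\|(a,b)\|$ of the reference point. The best such constant, the *modulus*, controls the KKT error bound [3, Remark 5]. Through that bound it enters the linear rate of the alternating direction method of multipliers (ADMM) [6].

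The characterization gives no estimate of the modulus. How good could a quantitative version be? A first restriction comes from a classical example of Khachiyan (see [12, 13]).

EXAMPLE 1. *Minimize $\frac12\|x\|^2$ over $x=(x_0,\dots,x_{k+1})$ subject to*

$$x_0\ge0,\qquad x_1\ge2x_0,\qquad \begin{bmatrix}x_0&x_i\\x_i&x_{i+1}\end{bmatrix}\succeq0\quad(i=1,\dots,k),$$

*written as one block diagonal constraint of order $n=2k+2$. The SRCQ and the SOSC hold at the KKT point $(0,0)$. If the first constraint is perturbed to $x_0\ge\varepsilon$, then $x_{k+1}\ge2^{2^k}\varepsilon$ at every feasible point. Hence the modulus is at least $2^{2^{n/2-1}}$.*

Each squaring in Example 1 uses new rows of the matrix, and known structural results suggest that this is unavoidable. Pataki and Touzov [12] explain chains of this kind by the singularity degree, which is at most $n$. For the same reason, Sturm's Hölder error bound [16] has exponent at least $2^{-n}$. The lower bounds on solution size that we know of all have the form $2^{2^{O(n)}}$ for bounded data.

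The upper bounds are much larger. For bounded data and $\Theta(n^2)$ variables, the bound of Porkolab and Khachiyan [13] on solution size is $2^{2^{O(n^2\log n)}}$. The algebraic degree of SDP can reach $2^{\Omega(n^2)}$ [5], but a large degree does not by itself force large or small numbers.

Later work on stability has extended the characterization in [3] to parabolically regular sets [10]. It has also identified the Aubin property with strong regularity [2, 9]. Explicit constants in Hölder error bounds for SDP feasibility are studied in [11], and slow regions of first order methods in [8]. To our knowledge, the worst-case modulus has not been determined.

In this paper we show that the correct second exponent is $n^2$. For linear problems of order $n\ge24$ and height at most $h\ge8$, the largest finite modulus is $h^{2^{\Theta(n^2)}}$ (Theorem 12). The same order holds for the size of solutions of linear matrix inequalities when $h\ge16$ (Corollary 13). The examples have $\Theta(n^2)$ variables, so the gain over Example 1 is in the order of the matrix.

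We also locate this growth in the chain of implications of [3, Corollary 25], which at a local minimizer reads

$$\text{Aubin property}\ \Longrightarrow\ \text{non-degeneracy and SOSC}\ \Longrightarrow\ \text{robust isolated calmness}.$$

Suppose that the derivative data at the KKT point are rational. Then the first property gives a singly exponential modulus, while the second already allows the worst order.

The main step is to fit $\Theta(n^2)$ successive squarings into one Gram matrix. We place the variables as in Strassen's degeneration of matrix multiplication to independent products [15]. The products then interfere with each other, and the new point is an ordering in which every interfering term contains a later, much smaller variable. To force equality in the resulting matrix inequality, we pair it with its dual and homogenize. This step is in the spirit of the self-dual embedding [20] and of the encoding of arithmetic circuits by Tarasov and Vyalyi [19]. The upper bounds are applications of a known estimate from real algebraic geometry [7].

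Section 2 collects definitions and known results. The examples are constructed in Section 3. Section 4 proves the matching upper bounds and draws consequences, and Section 5 concludes.

**2. Preliminaries.** Fix $(\bar x,\overline Y)\in S_{\rm KKT}(0,0)$. All stability properties refer to this point.

DEFINITION 1. *The mapping $S_{\rm KKT}$ is isolated calm if there are a constant $\kappa'$ and neighborhoods $\mathcal U$ of the origin and $\mathcal V$ of $(\bar x,\overline Y)$ such that*

$$\|(x,Y)-(\bar x,\overline Y)\|\le\kappa'\|(a,b)\|\quad\text{for all }(a,b)\in\mathcal U,\ (x,Y)\in S_{\rm KKT}(a,b)\cap\mathcal V.$$

*The modulus $\kappa$ is the infimum of such constants. The mapping is robustly isolated calm if, in addition, $S_{\rm KKT}(a,b)\cap\mathcal V\neq\emptyset$ for all $(a,b)\in\mathcal U$.*

The *derivative data* at the KKT point are $\overline Y$ together with

$$\overline A=G(\bar x),\qquad \mathcal A=G'(\bar x),\qquad \mathcal H=\nabla^2\big(f+\langle\overline Y,G\rangle\big)(\bar x).$$

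Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues $\lambda_i$ of $\overline A+\overline Y$. Matrix blocks refer to a corresponding orthonormal eigenbasis. Thus $|\beta|=n-\operatorname{rank}\overline A-\operatorname{rank}\overline Y$ measures the failure of strict complementarity. Let $P$ be the orthogonal projector onto $\ker\overline A\cap\ker\overline Y=\ker(\overline A-\overline Y)$.

We recall the standard conditions [1, 17]. With $\mathcal T$ denoting the tangent cone, the SRCQ is

$$\mathcal A\mathbb R^d+\big(\mathcal T_{\mathcal S^n_+}(\overline A)\cap\overline Y^\perp\big)=\mathcal S^n.$$

The RCQ is the same condition without $\overline Y^\perp$. Constraint non-degeneracy means that $\xi\mapsto(\mathcal A\xi)_{\beta\cup\gamma,\beta\cup\gamma}$ is onto. Non-degeneracy implies the SRCQ, which implies the RCQ and uniqueness of the multiplier.

For a unique multiplier, set

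$$\psi(\xi)=\langle\xi,\mathcal H\xi\rangle-2\big\langle\overline Y,(\mathcal A\xi)\overline A^\dagger(\mathcal A\xi)\big\rangle,$$

where $\dagger$ is the pseudo-inverse. The strong SOSC requires $\psi(\xi)>0$ for all $\xi\ne0$ with $(\mathcal A\xi)_{\beta\gamma}=0$ and $(\mathcal A\xi)_{\gamma\gamma}=0$. The SOSC requires this only for those $\xi$ that also satisfy $(\mathcal A\xi)_{\beta\beta}\succeq0$.

We use the Aubin property [3, Definition 3] only through part (ii) of the next theorem.

THEOREM 2. (i) ([3, Theorem 24]) *Assume the RCQ. The SRCQ and the SOSC hold if and only if $\bar x$ is locally optimal and $S_{\rm KKT}$ is robustly isolated calm.*

(ii) ([2]) *If $\bar x$ is locally optimal, then $S_{\rm KKT}$ has the Aubin property if and only if constraint non-degeneracy and the strong SOSC hold.*

The modulus can be read from the linearized KKT system. For $z=(a,b,\xi,E)$ put $D=\mathcal A\xi+b$, and define

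$$\begin{aligned}\mathcal L&=\{z\mid a=\mathcal H\xi+\mathcal A^*E,\ \ \overline AE+D\overline Y=0\},\\ \mathcal G&=\{z\in\mathcal L\mid PDP\succeq0,\ \ PEP\preceq0,\ \ \langle PDP,PEP\rangle=0\}.\end{aligned}$$

LEMMA 3. *The mapping $S_{\rm KKT}$ is isolated calm if and only if $z=0$ is the only element of $\mathcal G$ with $(a,b)=0$. In that case*

$$\kappa=\sup\{\|(\xi,E)\|\mid z\in\mathcal G,\ \|(a,b)\|\le1\}.$$

*Proof.* By the graphical derivative criterion [4, Theorem 4E.1], both assertions hold with the tangent cone to the graph of $S_{\rm KKT}$ in place of $\mathcal G$. We show that the two cones coincide.

Let $\Pi$ be the projection onto $\mathcal S^n_+$. The last three conditions in (2) say that $G(x)+b=\Pi(G(x)+b+Y)$. Since $\Pi$ is Lipschitz and directionally differentiable, the tangent cone is given by

$$a=\mathcal H\xi+\mathcal A^*E,\qquad D=\Pi'(\overline A+\overline Y;D+E).$$

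By the formula for $\Pi'$ in [18], the second equation consists of

$$E_{\alpha\alpha}=0,\quad E_{\alpha\beta}=0,\quad D_{\beta\gamma}=0,\quad D_{\gamma\gamma}=0,\quad \lambda_iE_{ij}+\lambda_jD_{ij}=0\ \ (i\in\alpha,\ j\in\gamma), \tag{3}$$

together with $D_{\beta\beta}\succeq0$, $E_{\beta\beta}\preceq0$ and $\langle D_{\beta\beta},E_{\beta\beta}\rangle=0$. Comparing entries shows that (3) is equivalent to $\overline AE+D\overline Y=0$. □

The last tool is a special case of a theorem of Jeronimo, Perrucci and Tsigaridas.

LEMMA 4 ([7, Theorem 1]). *Let a nonempty compact subset of $\mathbb R^k$, $k\ge2$, be defined by $s$ polynomial equations. Suppose that these polynomials and a further polynomial $g$ have degree at most four and integer coefficients bounded by $H$ in absolute value. If the minimum of $g$ on the set is nonzero, then its absolute value is at least*

$$\big(2^{4-k/2}\,4^k\max\{H,\,2k+2s\}\big)^{-k8^k}.$$

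**3. The lower bounds on the modulus of $S_{\rm KKT}$.** In this section $m\ge2$, $h\ge8$ and $N=m(m-1)/2$. We first construct a subspace with small integer data that meets $\mathcal S^{6m}_+$ only at the origin, but at an extremely small angle.

Number the pairs $(i,j)$, $1\le i<j\le m$, by $g=1,\dots,N$, **in nondecreasing order of the gap $j-i$**. If $(i,j)$ has number $g$, write $W[g]=W_{ij}$ for $W\in\mathcal S^m$, and write $v_{i,j}=v_{j,i}=v_g$ for $v\in\mathbb R^N$. Set $v_{i,j}=0$ if $i=j$ or if an index lies outside $\{1,\dots,m\}$.

Define the linear map $\mathcal X:\mathbb R^N\to\mathbb R^{m\times2m}$ by

$$(\mathcal Xv)_{ik}=v_{i,k-i}.$$

The coordinate $v_{i,j}$ occurs exactly twice, in rows $i$ and $j$ of column $i+j$. Hence $\mathcal X^*\mathcal X=2I$. For the pair $(i,j)$ with number $g$, put

$$q_g(v):=\big((\mathcal Xv)(\mathcal Xv)^T\big)[g]=v_g^2+\sum_{l\ne0}v_{i,j+l}\,v_{j,i+l}. \tag{4}$$

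The next lemma shows that the sum in (4) does not spoil repeated squaring.

LEMMA 5. *There is $v^*\in\mathbb R^N$ such that $v_1^*=1/h$, $v^*_{g+1}=q_g(v^*)$ for $g<N$, and*

$$\|v^*\|\le\tfrac16,\qquad 0<q_N(v^*)\le\tfrac12(2/h)^{2^N}.$$

*Proof.* Let $u_g=\frac12(2/h)^{2^{g-1}}$ for $g\ge1$. This sequence decreases, with $u_1=1/h$ and $u_{g+1}=2u_g^2$. Moreover, $\sum_gu_g\le\frac12\sum_g4^{-g}=\frac16$.

Let $v$ belong to the box $\prod_{g=1}^N[0,u_g]$, and consider a nonzero term of the sum in (4).

- If $l>0$, then the pair $(i,j+l)$ has a larger gap than $(i,j)$.
- If $l<0$, then the pair $(i+l,j)$ has a larger gap than $(i,j)$.

In either case that pair has number at least $g+1$, so the corresponding factor is at most $u_{g+1}$. The remaining factors are $v_{j,i+l}$ for $l>0$ and $v_{i,j+l}$ for $l<0$. They belong to distinct pairs, so their sum is at most $\frac16$. Therefore

$$v_g^2\le q_g(v)\le u_g^2+\tfrac16u_{g+1}\le u_{g+1},\qquad g=1,\dots,N. \tag{5}$$

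Thus $v\mapsto(1/h,q_1(v),\dots,q_{N-1}(v))$ maps the box into itself. By Brouwer's theorem it has a fixed point $v^*$, and $\|v^*\|\le\frac16$. The first inequality in (5) gives $q_g(v^*)>0$ for all $g$ by induction. The last gives the upper bound on $q_N(v^*)$. □

Put $X^*=\mathcal Xv^*$. The next lemma supplies a positive definite multiplier for these equations.

LEMMA 6. *There is a positive definite $\Lambda^*\in\mathcal S^m$ with unit diagonal such that $\Lambda^*[N]=0$ and*

$$\Lambda^*[g]=\big(\mathcal X^*(\Lambda^*X^*)\big)_{g+1}\qquad(g<N).$$

*Proof.* For $\mu\in\mathbb R^{N-1}$, let $\Lambda(\mu)\in\mathcal S^m$ have unit diagonal, with $\Lambda(\mu)[g]=\mu_g$ for $g<N$ and $\Lambda(\mu)[N]=0$. Let $\Phi(\mu)$ consist of the last $N-1$ coordinates of $\mathcal X^*(\Lambda(\mu)X^*)$.

The adjoint $\mathcal X^*$ has operator norm $\sqrt2$. Also $\|X^*\|\le\sqrt2/6$ and $\|\Lambda(\mu)-\Lambda(\mu')\|=\sqrt2\|\mu-\mu'\|$. Hence $\Phi$ has Lipschitz constant at most $\sqrt2/3<\frac12$.

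Since $\|\Phi(0)\|\le2\|v^*\|\le\frac13$, the fixed point $\mu^*$ of $\Phi$ has norm at most $\frac23$. Consequently $\|\Lambda(\mu^*)-I\|\le2\sqrt2/3<1$, and we may take $\Lambda^*=\Lambda(\mu^*)$. □

We now express the two lemmas by homogeneous linear equations. For $U\in\mathcal S^{6m}$, write its two diagonal blocks of order $3m$ as

$$Z=\begin{bmatrix}W&X\\X^T&T\end{bmatrix},\qquad S=\begin{bmatrix}\Lambda&B\\B^T&\Gamma\end{bmatrix},\qquad W,\Lambda\in\mathcal S^m.$$

Use the abbreviations $\tau=T_{11}$, $r=\mathcal X^*B$, and $v_g=X_{i,i+j}$ for the pair $(i,j)$ with number $g$. Consider the system

$$T=\tau I,\qquad X=\mathcal Xv,\qquad hv_1=\tau,\qquad v_{g+1}=W[g]\quad(g<N), \tag{6}$$

$$\Lambda_{ii}=\tau\quad(i\le m),\qquad \Lambda[N]=0,\qquad r_{g+1}=-\Lambda[g]\quad(g<N), \tag{7}$$

$$h(\operatorname{tr}W+\operatorname{tr}\Gamma)+2r_1=0, \tag{8}$$

$$W[N]=0. \tag{9}$$

Counting symmetric entries once, there are $5m^2+m+2\le9m^2$ scalar equations. Let $\mathcal MU\in\mathbb R^{9m^2}$ list their residuals, padded with zeros. Each residual is a linear form in the upper triangular entries of $U$, with integer coefficients in $[-h,h]$.

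PROPOSITION 7. (i) *There is $U^*\succeq0$, with at least $3m$ diagonal entries equal to one, such that $\|\mathcal MU^*\|\le\frac12(2/h)^{2^N}$.*

(ii) *If $U\succeq0$ and $\mathcal MU=0$, then $U=0$.*

*Proof.* Suppose that $Z$ satisfies (6) and $S$ satisfies (7), both with $\tau=1$. Then

$$\begin{aligned}\langle Z,S\rangle&=\operatorname{tr}W+2\sum_{g<N}v_{g+1}\Lambda[g]+2\sum_{g\le N}v_gr_g+\operatorname{tr}\Gamma\\&=\operatorname{tr}W+\big(\operatorname{tr}\Gamma+2r_1/h\big).\end{aligned} \tag{10}$$

To prove part (i), define the positive semidefinite matrices

$$Z^*=\begin{bmatrix}X^*\\I\end{bmatrix}\begin{bmatrix}X^*\\I\end{bmatrix}^T,\qquad S^*=\begin{bmatrix}I&-X^*\end{bmatrix}^T\Lambda^*\begin{bmatrix}I&-X^*\end{bmatrix},$$

and let $U^*=\operatorname{Diag}(Z^*,S^*)$. By Lemmas 5 and 6, equations (6) and (7) hold with $\tau=1$. Since $Z^*S^*=0$, identity (10) gives (8). The only nonzero residual is that of (9), and it equals $q_N(v^*)$. The blocks $T$ and $\Lambda$ provide the $3m$ unit diagonal entries.

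To prove part (ii), suppose first that $\tau=0$. Then $T$ and $\Lambda$ have zero diagonal, so positive semidefiniteness makes $T$, $X$, $\Lambda$ and $B$ vanish. Now (8) gives $W=0$ and $\Gamma=0$. Thus $\operatorname{tr}U=0$, and $U=0$.

Otherwise, scale $U$ so that $\tau=1$. By (8) and (10), $\langle Z,S\rangle=0$. The right side of (10) is a function of $Z$ plus a function of $S$, so

$$\langle Z,S^*\rangle+\langle Z^*,S\rangle=\langle Z,S\rangle+\langle Z^*,S^*\rangle=0.$$

Both terms on the left are nonnegative. Therefore

$$0=\langle Z,S^*\rangle=\big\langle\Lambda^*,\ (W-XX^T)+(X-X^*)(X-X^*)^T\big\rangle.$$

Here $\Lambda^*\succ0$, and $W\succeq XX^T$ by the Schur complement. It follows that $X=X^*$ and $W=X^*(X^*)^T$. Then $W[N]=q_N(v^*)>0$, which contradicts (9). □

We use $\mathcal M$ to build a linear SDP. Given $n\ge24$, take $m=\lfloor n/12\rfloor$. Arrange the entries of $\mathcal MU$ in a $3m\times3m$ matrix, and append zero rows to obtain $M(U)\in\mathbb R^{(n-9m)\times3m}$. Consider

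$$\min\ \operatorname{tr}Q_2\quad\text{s.t.}\quad G(x)=\begin{bmatrix}I&0&M(U)\\0&U&Q_1\\M(U)^T&Q_1^T&Q_2\end{bmatrix}\in\mathcal S^n_+. \tag{11}$$

The vector $x=(U,Q_1,Q_2)$ lists the entries of $Q_1\in\mathbb R^{6m\times3m}$ and the upper triangular entries of $U\in\mathcal S^{6m}$ and $Q_2\in\mathcal S^{3m}$. This is a linear problem of height at most $h$. Set

$$K=(h/2)^{2^{N+1}}.$$

THEOREM 8. *Problem (11) has the KKT point $\bar x=0$, $\overline Y=-\operatorname{Diag}(0,0,I)$, with $|\beta|=6m$. At this point:*

(i) *constraint non-degeneracy and the SOSC hold, and $S_{\rm KKT}$ is robustly isolated calm;*

(ii) *there is a unit vector $w$ such that, whenever $\|a\|\le1$ and $\langle a,w\rangle>0$, every $(x,Y)\in S_{\rm KKT}(a,0)$ satisfies*

$$\|x\|\ge K\,\frac{\langle a,w\rangle^2}{\|a\|};$$

(iii) *the modulus satisfies $K\le\kappa<\infty$.*

*Proof.* We have $\overline A=\operatorname{Diag}(I,0,0)$ and $\langle\overline Y,G(x)\rangle=-\operatorname{tr}Q_2$. Thus (2) holds, and the three blocks in (11) correspond to $\alpha,\beta,\gamma$.

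The lower right block of order $9m$ in $\mathcal Ax$ is arbitrary, which is non-degeneracy. The directions tested by the SOSC are $\xi=(U,0,0)$ with $0\ne U\succeq0$. For these, $\psi(\xi)=2\|\mathcal MU\|^2$, which is positive by Proposition 7(ii). Theorem 2(i) completes the proof of part (i).

For part (ii), let $w=(U^\circ,0,0)$ be the unit vector in the direction of $(U^*,0,0)$, and put $\eta=\|\mathcal MU^\circ\|>0$. The vector $(U^*,0,0)$ has norm at least $\sqrt{3m}$. Proposition 7(i) therefore gives

$$8\eta^2\le\frac{8}{12m}\,(2/h)^{2^{N+1}}\le\frac1K.$$

Let $w'=(0,0,M(U^\circ)^TM(U^\circ))$, so that $\|w'\|\le\eta^2$. For $t\ge0$, the point $tw+t^2w'$ is feasible by the Schur complement. Its perturbed objective value is at most $2t^2\eta^2-t\langle a,w\rangle$.

Now let $(x,Y)\in S_{\rm KKT}(a,0)$. By convexity $x$ is optimal for the perturbed problem, and feasibility gives $f(x)\ge0$. Choosing $t=\langle a,w\rangle/(4\eta^2)$, we obtain

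$$-\|a\|\,\|x\|\le f(x)-\langle a,x\rangle\le-\frac{\langle a,w\rangle^2}{8\eta^2}.$$

This proves part (ii).

Finally, take $a=\varepsilon w$ with $\varepsilon\downarrow0$. By part (i), there are perturbed KKT points converging to $(0,\overline Y)$. By part (ii), they satisfy $\|x\|\ge K\varepsilon$. This proves part (iii). □

In (11), the constraint qualification is well conditioned and the SOSC holds by a tiny margin. The two roles can be exchanged.

PROPOSITION 9. *Let $\mathcal B=2\mathcal M^*$, a matrix pencil of order $6m$ with integer entries in $[-2h,2h]$.*

(i) *The inequality $\mathcal Bx\succeq I$ is strictly feasible, and all its solutions satisfy $\|x\|\ge3m(h/2)^{2^N}$.*

(ii) *The problem $\min\{\frac12\|x\|^2\mid\mathcal Bx\succeq0\}$ satisfies the SRCQ and the strong SOSC at the KKT point $(0,0)$, and $(h/2)^{2^N}\le\kappa<\infty$.*

*Proof.* By Proposition 7(ii), the compact convex set $\{\mathcal MU\mid U\succeq0,\ \operatorname{tr}U=1\}$ does not contain the origin. Strict separation gives $x$ with $\mathcal Bx\succ0$, and scaling gives strict feasibility. If $\mathcal Bx\succeq I$, then

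$$3m\le\operatorname{tr}U^*\le2\langle x,\mathcal MU^*\rangle\le(2/h)^{2^N}\|x\|.$$

This proves part (i).

In part (ii) the multiplier is zero. Hence the SRCQ reduces to strict feasibility, and $\psi(\xi)=\|\xi\|^2$. Theorem 2(i) gives robust isolated calmness. The perturbation $b=-\varepsilon I$ has norm $\varepsilon\sqrt{6m}\le3m\varepsilon$, so part (i) yields the lower bound on $\kappa$. □

**4. The exact order of the modulus of $S_{\rm KKT}$.** We now show that these examples have the largest possible order. The first upper bound does not require the KKT point to be rational.

PROPOSITION 10. *If (1) is linear of height at most $h\ge2$ and $S_{\rm KKT}$ is isolated calm, then $\kappa\le h^{2^{O(n^2)}}$.*

*Proof.* The set $S_{\rm KKT}(0,0)$ is convex and has an isolated point, so it is a singleton. In particular, $\mathcal A$ is injective and $d\le n^2$.

Consider the following system. Its unknowns are vectors $x,a,\xi$, symmetric matrices $Y,P,b,D,E$, and $n\times n$ matrices $\Omega,R_1,\dots,R_4$:

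$$\begin{gathered}c+\mathcal A^*Y=0,\quad G(x)=R_1R_1^T,\quad -Y=R_2R_2^T,\quad G(x)Y=0,\\P^2=P,\quad(G(x)-Y)P=0,\quad(G(x)-Y+P)\Omega=I,\\a=\mathcal A^*E,\quad D=\mathcal A\xi+b,\quad G(x)E+DY=0,\\PDP=R_3R_3^T,\quad-PEP=R_4R_4^T,\quad R_3^TR_4=0,\\\|(a,b,\xi,E)\|^2=1.\end{gathered}$$

The first line forces $(x,Y)=(\bar x,\overline Y)$. The second forces $P$ to be the orthogonal projector onto $\ker(\overline A-\overline Y)$, and it determines $\Omega$. The remaining lines describe the unit vectors of $\mathcal G$. The solution set is therefore nonempty and compact.

There are $O(n^2)$ unknowns and equations. The degrees are at most three, and the coefficients are integers of size $O(h)$. By Lemma 3, the minimum $\theta$ of $\|(a,b)\|^2$ on this set is positive and $\kappa\le\theta^{-1/2}$. Lemma 4 gives $\theta\ge h^{-2^{O(n^2)}}$. □

With rational derivative data, only the block on which strict complementarity fails contributes to the second exponent. This holds for nonlinear problems as well.

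PROPOSITION 11. *Suppose that the derivative data are rational, with total bit length $L$ when all entries are listed.*

(i) *If $S_{\rm KKT}$ is isolated calm, then $\log_2\kappa\le L^{O(1)}\,2^{O(|\beta|^2)}$.*

(ii) *If $\bar x$ is locally optimal and $S_{\rm KKT}$ has the Aubin property, then $\log_2\kappa\le L^{O(1)}$.*

*Proof.* By Theorem 2, $S_{\rm KKT}$ is isolated calm in both cases.

Call a rational matrix *short* if its bit length is $L^{O(1)}$, and call a subspace short if it has a short basis. Products, kernels, ranges and pseudo-inverses of short matrices are short [14, Chapter 3]. In particular, the nonzero singular values of a short matrix lie between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$. We use these operations only a bounded number of times.

Write $p=(a,b)$ and $\mathcal L_0=\{z\in\mathcal L\mid p=0\}$. Both $\mathcal L$ and $\mathcal L_0$ are short. For $z\in\mathcal L$, let $z_0$ be its orthogonal projection onto $\mathcal L_0$. Since $z\mapsto p$ is injective on $\mathcal L\cap\mathcal L_0^\perp$, we have

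$$\|z-z_0\|\le J\|p\|\qquad\text{with}\quad 1\le J\le2^{L^{O(1)}}. \tag{12}$$

If $\beta=\emptyset$, then $\mathcal L_0=\{0\}$ by Lemma 3, and (12) proves both claims. Assume from now on that $\beta\ne\emptyset$.

Let the columns of a short matrix $R$ form a basis of the range of $P$, so that $P=RR^\dagger$. Define the short linear map

$$\Xi z=(U,V)=\big(R^TDR,\ -R^\dagger E(R^\dagger)^T\big)\in\mathcal S^{|\beta|}\times\mathcal S^{|\beta|}.$$

Then $\langle U,V\rangle=-\langle PDP,PEP\rangle$. Consequently $\mathcal G=\{z\in\mathcal L\mid\Xi z\in\mathcal C\}$, where

$$\mathcal C=\{(U,V)\mid U\succeq0,\ V\succeq0,\ \langle U,V\rangle=0\}.$$

By Lemma 3, $\Xi$ is injective on $\mathcal L_0$, and the short subspace $\mathcal N=\Xi\mathcal L_0$ meets $\mathcal C$ only at the origin. Hence

$$\rho:=\min\{\operatorname{dist}(\zeta,\mathcal N)\mid\zeta\in\mathcal C,\ \|\zeta\|=1\}\in(0,1].$$

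Enlarge $J$, keeping $J\le2^{L^{O(1)}}$, so that it bounds the norms of $\Xi$ and of the inverse of $\Xi|_{\mathcal L_0}$. For $z\in\mathcal G$, estimate (12) gives

$$\rho\|\Xi z\|\le\|\Xi z-\Xi z_0\|\le J^2\|p\|.$$

It follows that $\|z\|\le J\|p\|+J\|\Xi z_0\|\le3J^3\|p\|/\rho$. Thus

$$\kappa\le3J^3/\rho. \tag{13}$$

For part (i), note that $\rho^2$ is the minimum of the short quadratic form $\operatorname{dist}((U,V),\mathcal N)^2$ on the compact set defined by

$$U=R_1R_1^T,\quad V=R_2R_2^T,\quad\langle U,V\rangle=0,\quad\|U\|^2+\|V\|^2=1,$$

where $R_1,R_2$ are square matrices of order $|\beta|$. There are $O(|\beta|^2)$ unknowns and equations. Clearing denominators and applying Lemma 4 gives $\log_2(1/\rho)\le L^{O(1)}2^{O(|\beta|^2)}$. Part (i) follows from (13).

For part (ii), Theorem 2(ii) provides non-degeneracy and the strong SOSC. Let $z\in\mathcal L_0$, so that $D=\mathcal A\xi$. Taking the inner product of $\mathcal H\xi+\mathcal A^*E=0$ with $\xi$ and using (3), we get

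$$0=\langle\xi,\mathcal H\xi\rangle-2\sum_{i\in\alpha,\,j\in\gamma}\frac{\lambda_j}{\lambda_i}D_{ij}^2+\langle D_{\beta\beta},E_{\beta\beta}\rangle=\psi(\xi)-\langle U,V\rangle.$$

If $\xi\ne0$, then $\langle U,V\rangle>0$ by (3) and the strong SOSC. If $\xi=0$, then $\overline AE=0$ and $\mathcal A^*E=0$, so $E=0$ by non-degeneracy.

The form $\varphi(U,V)=\langle U,V\rangle$ is therefore positive definite on the short subspace $\mathcal N$. After enlarging $J$ once more, $\varphi(\zeta)\ge\|\zeta\|^2/J$ on $\mathcal N$.

Let the unit vector $\zeta\in\mathcal C$ attain $\rho$, and let $\zeta_0$ be its projection onto $\mathcal N$. Since $\varphi(\zeta)=0$ and $\varphi$ is $1$-Lipschitz on the unit ball,

$$(1-\rho^2)/J\le\varphi(\zeta_0)\le\rho.$$

Hence $\rho\ge1/(2J)$, and part (ii) follows from (13). □

Combining Theorem 8 and Proposition 10 gives the main result.

THEOREM 12. *Let $\kappa(n,h)$ be the supremum of the finite moduli of $S_{\rm KKT}$ over all KKT points of linear problems (1) of order $n$ and height at most $h$. There are absolute constants $c_1,c_2>0$ such that*

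$$h^{2^{c_1n^2}}\le\kappa(n,h)\le h^{2^{c_2n^2}}\qquad\text{for all }n\ge24,\ h\ge8.$$

*The lower bound remains valid if the supremum is restricted to KKT points with entries in $\{0,-1\}$ at which constraint non-degeneracy and the SOSC hold.*

*Proof.* The upper bound is Proposition 10. In Theorem 8 we have $K=(h^2/4)^{2^N}\ge h^{2^N}$, and $N\ge m^2/4\ge(n/48)^2$. □

REMARK 1. *For $h=8$, the derivative data of (11) have bit length $n^{O(1)}$, while $\log_2\kappa\ge2^{|\beta|^2/144}$. So the factor $2^{O(|\beta|^2)}$ in Proposition 11(i) cannot be replaced by $2^{o(|\beta|^2)}$. Nor can the Aubin property in Proposition 11(ii) be weakened to non-degeneracy with the SOSC (Theorem 8), or to the SRCQ with the strong SOSC (Proposition 9). Example 4 of [3] separates the Aubin property from robust isolated calmness, and these results measure that separation.*

The same order governs the size of solutions of linear matrix inequalities.

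COROLLARY 13. *Consider the feasible inequalities $A_0+\sum_jx_jA_j\succeq0$ of order $n\ge24$ with integer entries in $[-h,h]$, where $h\ge16$. The largest possible norm of a minimum norm solution is $h^{2^{\Theta(n^2)}}$. The lower bound holds for strictly feasible inequalities.*

*Proof.* Apply Proposition 9(i) with $m=\lfloor n/6\rfloor\ge4$ and with $\lfloor h/2\rfloor$ in place of $h$. Append a constant identity block to reach order $n$. Since $\lfloor h/2\rfloor/2\ge h^{1/4}$, every solution has norm at least $h^{2^{N-2}}$.

For the upper bound, discard linearly dependent matrices among $A_1,A_2,\dots$ by fixing their variables at zero. This preserves feasibility and leaves at most $n^2$ variables. The equations

$$tA_0+\sum_jx_jA_j=RR^T,\qquad t^2+\|x\|^2=1$$

define a compact set of triples $(t,x,R)$, with $R\in\mathbb R^{n\times n}$. Feasibility makes the maximum of $t$ on this set positive. By Lemma 4, it is at least $h^{-2^{O(n^2)}}$. At a maximizer, $x/t$ is a solution of norm at most $1/t$. □

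Finally, the large modulus slows down an actual method. For a fixed parameter $\sigma>0$, the ADMM for a linear problem (1) is, in Douglas-Rachford form,

$$\begin{aligned}x^{k+1}&=\operatorname*{argmin}_x\Big\{\sigma f(x)+\tfrac12\|G(x)-2\Pi(C^k)+C^k\|^2\Big\},\\C^{k+1}&=C^k-\Pi(C^k)+G(x^{k+1}).\end{aligned}$$

The map $C^k\mapsto C^{k+1}$ is nonexpansive, being the average of the identity and a composition of two proximal reflections. It has the fixed point $\overline C=\overline A+\sigma\overline Y$.

COROLLARY 14. *For problem (11), every neighborhood of $\overline C$ contains a starting point $C^0\neq\overline C$ such that*

$$\|C^k-\overline C\|\ge\tfrac12\|C^0-\overline C\|\qquad\text{for all }k\le K/(2\sigma).$$

*Proof.* For small $\varepsilon>0$, Theorem 8 gives $(x,Y)\in S_{\rm KKT}(\varepsilon w,0)$ with $\|x\|\ge K\varepsilon$, and these points converge to $(0,\overline Y)$ as $\varepsilon\downarrow0$. Take $C^0=G(x)+\sigma Y$, so that $\Pi(C^0)=G(x)$. In (11) we have $\|\mathcal A\xi\|\ge\|\xi\|$ for all $\xi$. Hence

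$$\|C^0-\overline C\|\ge\|\Pi(C^0)-\Pi(\overline C)\|=\|\mathcal Ax\|\ge K\varepsilon.$$

The optimality condition for $x^1$ is $\mathcal A^*\mathcal A(x^1-x)=-\sigma\varepsilon w$. It gives $\|C^1-C^0\|=\|\mathcal A(x^1-x)\|\le\sigma\varepsilon$. By nonexpansiveness, $\|C^k-C^0\|\le k\sigma\varepsilon$, and the claim follows from the triangle inequality. □

**5. Conclusions.** For linear SDP problems of order $n\ge24$ and height at most $h\ge8$, the conditions of Ding, Sun and Zhang guarantee a modulus of at most $h^{2^{O(n^2)}}$. This order cannot be lowered, even under constraint non-degeneracy. At local minimizers with rational derivative data, the Aubin property reduces the bound to a single exponential.

We have not optimized the constant in the second exponent. Our construction gives $(1/288+o(1))n^2$ for the modulus of linear problems and $(1/72+o(1))n^2$ for solution size. The best constants, and their relation to the algebraic degree of SDP, remain to be determined.
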